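\documentclass[aps,pre,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ovl}{\overline}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Np}{N_{\rm prod}}
\newcommand{\Gp}{G_{\rm prod}}
\newcommand{\Gs}{G_{\rm spec}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Ground State of the Minority Game with Producers\\
from the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Challet, Marsili and Zhang used replicas to compute the ground state of a
Minority Game with linear payoffs, in which speculators with two correlated
strategies meet independent producers and noise traders. We prove their
formulas, as limits in probability, for the original $\pm1$ strategies. We
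obtain the critical line, and the predictability and the gain of producers in
both phases. In the asymmetric phase we also obtain the distribution of the
speculators' choices, the mean field volatility and the corresponding gain of
speculators. The proof removes a block of agents and applies the central limit
theorem in the plane twice, once across the block and once across the
histories. It needs no Gaussian comparison inequality, no universality theorem
and no Hessian.
\end{abstract}

\maketitle

\section{Introduction}

The Minority Game (MG) \cite{CZ} describes a market in which adaptive traders
exploit predictable patterns and, in doing so, erase them. How much
predictability is left, and who pays for it? Challet, Marsili and Zhang
\cite{CMZ}, extending ref.~\cite{CMZe}, answered these questions for a market
of speculators, producers and noise traders. Their central result (Sec.~V and
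Appendix~C of ref.~\cite{CMZ}) is an explicit description of the minimum of
the predictability $H$, from which the phase diagram and the gains follow. It
was found by the replica method. Later treatments by generating functionals
\cite{HC} and by a continuum time limit \cite{MC} are not rigorous either.

We know of no rigorous proof written for this model. However, minimizing $H$
is a least squares problem over a cube, and such problems have a well developed
theory. The shortest route it offers, to our knowledge, has four steps. One
takes Gaussian data and applies the convex Gaussian min-max theorem
\cite{Stojnic,TAH}, which rests on Gordon's inequality \cite{Gordon}. One
reduces the auxiliary problem to a scalar one. One proves an energy gap for
configurations with the wrong statistics. Finally one returns to discrete data
by a Lindeberg replacement argument for a smoothed minimum. The first three
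steps are carried out for a box constraint in ref.~\cite{TXH}, and the last
one, in a general setting, in ref.~\cite{HS}. These are the closest earlier
works.

The other routes are no lighter. Message passing needs a state evolution
theorem and a proof that the algorithm converges \cite{BM}. Leave-one-out
methods differentiate the minimizer and control an inverse Hessian, or a
substitute for it, usually under strong convexity \cite{EK,BZ,Bellec}. A recent
Hamilton--Jacobi method \cite{ZLTL} does not differentiate the penalty, but it
uses auxiliary perturbations, a Poincar\'e inequality for the data and losses
of bounded slope.

Our aim is to show that the MG needs none of this. It is enough to know that
the projection on a convex set does not increase distances, and that
uncorrelated Gaussian variables are independent. Several ingredients are
borrowed. Cavity fields and their reaction term come from spin glass theory
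\cite{MPV}, and a cavity of $k$ spins, with $k\to\infty$ last, is used in
ref.~\cite{ASS}. Our field $f_i$ is the analogue of the debiased estimator of
statistics \cite{BZ}. For Gaussian data, the key step in
Appendix~\ref{cavity} is the observation of Bussgang and Brillinger
\cite{Bussgang,Brillinger} that the linear regression of a function of one
Gaussian projection points along that projection. The reading of $1/(1+\chi)$
as a market impact coefficient appears in ref.~\cite{BMBM}. What we add is the
use of the central limit theorem across the block to produce the reaction term,
and a way of determining this term from two exact identities. The technical
part of the proof is in Appendix~\ref{cavity}.

\section{Main results}

Throughout, payoffs are linear, speculators have two strategies and producers
are independent. The main points are the following.
\begin{enumerate}
\item The ground state formulas of ref.~\cite{CMZ} hold in probability, for
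every choice of ground state and all nondegenerate values of the parameters
(Theorem~\ref{main}). As in that work, the volatility is the mean field one,
and it is computed in the asymmetric phase only.

\item A single coefficient $\kappa$ describes the market impact of the agents.
Once this impact is corrected for, the fields acting on the speculators have a
Gaussian empirical distribution (Proposition~\ref{impact}).

\item Two exact identities then leave only the solution of ref.~\cite{CMZ} and
a trivial one. Adding producers in small groups shows which of the two occurs
(Sec.~\ref{gain}). This completes the proof.

\item Two complements are not needed for the theorem. With random histories,
the time averages of the learning dynamics approach the ground states
(Appendix~\ref{learning}). Strictly below the critical line, $H$ is exactly
zero with probability tending to one (Appendix~\ref{symmetric}). Only this last
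statement uses a result on random matrices.
\end{enumerate}

\section{Formalism and review}

There are $P$ histories $\mu$, and a strategy is a vector in $\{\pm1\}^P$.
Speculator $i=1,\dots,N$ owns the two strategies $\omega_i+s_i\xi_i$, with
$s_i=\pm1$. They agree on each history with probability $c$. Writing $d=1-c$,
\[
(\omega_i^\mu,\xi_i^\mu)=
\begin{cases}
(\pm1,0)&\text{with probability $c/2$ each,}\\
(0,\pm1)&\text{with probability $d/2$ each.}
\end{cases}
\]
Producer $j=1,\dots,\Np$ owns one strategy $b_j$, whose entries are fair signs.
These draws are independent for different agents and histories. There are also
$\eta N$ noise traders, who toss a fair coin at each round. An agent who plays
$a$ gains $-a$ times the sum of all actions.

We let $N\to\infty$ with
\begin{equation}\label{regime}
P/N\to\alpha\in(0,\infty),\qquad \Np/N\to\rho\in[0,\infty),\qquad
0\le c<1,\qquad c+\rho>0 .
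\end{equation}
The excluded cases are trivial. For $c=1$ nobody can adapt, and for $c=\rho=0$
there is no bias to remove.

\subsection{Notations on averages}

For $x,y\in\R^P$ we write
\[
\ovl{xy}=\frac1P\sum_{\mu=1}^Px^\mu y^\mu,\qquad \|x\|^2=\ovl{x^2}.
\]
Expectation is denoted by $\E$, and $z$ is a standard Gaussian variable. We set
$\clip(x)=\max(-1,\min(1,x))$ and $x_+=\max(x,0)$. Constants $C$ depend only on
$\alpha$, $\rho$, $c$ and the test function in use, and bounds are meant for
large $N$.

\subsection{Quantities of interest}

If $s_i$ has mean $m_i\in[-1,1]$, the mean outcomes of the $P$ histories form
the vector
\begin{equation}\label{A}
A(m)=V+\sum_{i=1}^Nm_i\xi_i,\qquad
V=B+\sum_{i=1}^N\omega_i,\qquad B=\sum_{j=1}^{\Np}b_j .
\end{equation}
We call $V$ the bias. By Chebyshev's inequality, $\|V\|^2/N\to c+\rho$ in
probability.

A \emph{ground state} is a minimizer $m$ of $H(m)=\|A(m)\|^2$ on $[-1,1]^N$.
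All ground states give the same vector $A=A(m)$, because a compact convex set
has only one shortest vector. The predictability and the total gain of
producers are
\[
H=\|A\|^2,\qquad \Gp=-\ovl{BA}.
\]
Speculator $i$ is \emph{frozen} if $|m_i|=1$. Following ref.~\cite{CMZ}, the
volatility and the total gain of speculators are computed with independent
$s_i$ of means $m_i$:
\begin{equation}\label{sigma}
\sigma^2=H+\sum_{i=1}^N\|\xi_i\|^2(1-m_i^2)+\eta N,\qquad
\Gs=-\sigma^2+\eta N-\Gp .
\end{equation}
We take these mean field expressions as definitions.

\section{Speculators, producers and noise traders}

The solution involves $\theta=(1+\rho)/(1-c)>1$ and three Gaussian integrals,
defined for $\zeta>0$:
\begin{align*}
p(\zeta)&=\Pr(|z|<\zeta)=\erf(\zeta/\sqrt2),\\
T(\zeta)&=\E\max(1,|z|/\zeta)
 =p(\zeta)+\sqrt{\frac2\pi}\,\frac{e^{-\zeta^2/2}}{\zeta},\\
Q(\zeta)&=\E\min(1,z^2/\zeta^2)=1-T(\zeta)+p(\zeta)/\zeta^2 .
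\end{align*}
The saddle point equation of ref.~\cite{CMZ}, multiplied by $\zeta^2$, reads
\begin{equation}\label{zeta}
\alpha=p(\zeta)+\zeta^2\,[\theta-T(\zeta)].
\end{equation}
Its right side equals
$\zeta^2[\theta-1+Q(\zeta)]=(\theta-1)\zeta^2+\E\min(\zeta^2,z^2)$, which
increases strictly from $0$ to $\infty$. Hence there is exactly one root
$\zeta$. It increases with $\alpha$ and decreases with $\rho$.

Since $T$ decreases strictly from $\infty$ to $1$, we can define the critical
point by
\[
T(\zeta_c)=\theta,\qquad \alpha_c=p(\zeta_c).
\]
The root of Eq.~\eqref{zeta} at $\alpha=\alpha_c$ is $\zeta_c$, so
\begin{equation}\label{phase}
\alpha>\alpha_c\iff\zeta>\zeta_c\iff\alpha>p(\zeta).
\end{equation}
In this range we put $Q=Q(\zeta)$ and $\chi=p(\zeta)/[\alpha-p(\zeta)]$.

\begin{theorem}\label{main}
Assume \eqref{regime}. The following limits hold in probability, whichever
ground state is chosen.
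\begin{enumerate}
\item[(a)] If $\alpha>\alpha_c$, the empirical distribution of the $m_i$
converges weakly to the law of $\clip(z/\zeta)$. In particular
$N^{-1}\sum_im_i^2\to Q$. The fraction of frozen speculators tends to
$\phi=1-p(\zeta)$, and
\begin{align*}
\frac HN&\to\frac{c+\rho+(1-c)Q}{(1+\chi)^2}>0,\qquad\qquad
\frac{\Gp}N\to-\frac{\rho}{1+\chi},\\
\frac{\sigma^2}N&\to\frac{c+\rho+(1-c)Q}{(1+\chi)^2}+(1-c)(1-Q)+\eta,\\
\frac{\Gs}N&\to-\frac{c+\rho+(1-c)Q}{(1+\chi)^2}-(1-c)(1-Q)+\frac\rho{1+\chi}.
\end{align*}
\item[(b)] If $\alpha\le\alpha_c$, then $H/N\to0$ and $\Gp/N\to0$.
\end{enumerate}
\end{theorem}

For given $N$ the strategies take finitely many values, so any rule for
choosing a ground state is measurable. The limits are therefore uniform over
ground states. As $\alpha\downarrow\alpha_c$ we find $\chi\to\infty$ and
$1-\phi\to\alpha_c$. The standard MG has $\theta=2$ and
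$\alpha_c=0.3374\ldots$

\section{Market impact}

Fix a ground state $m$ and define
\[
u_i=-\ovl{\xi_iA},\qquad h_i=-\ovl{\xi_iV},\qquad
\kappa=\frac{\ovl{VA}}{\|V\|^2},\qquad f_i=u_i+d\kappa m_i ,
\]
with $\kappa=0$ if $V=0$. Here $u_i$ is half the difference between the virtual
gains of the two strategies of $i$, and $h_i$ is the value it would take at
$m=0$. The number $\kappa$ is the fraction of the bias that survives
speculation. We shall see that $f_i$ is the field which $i$ would measure from
outside the market.

Since $\partial H/\partial m_i=-2u_i$, we have $m_i=\sign u_i$ whenever
$u_i\ne0$. Multiplying Eq.~\eqref{A} by $A$ and by $V$ then gives two exact
identities:
\begin{align}
H&=\kappa\|V\|^2-\sum_i|u_i|,\label{bal1}\\
\kappa\|V\|^2&=\|V\|^2-\sum_im_ih_i.\label{bal2}
\end{align}
The first shows that $\kappa\ge0$, and $\|A\|\le\|A(0)\|=\|V\|$ shows that
$\kappa\le1$. Considering separately $u_i=0$ and $u_i\neq0$, we get
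\begin{equation}\label{threshold}
|u_i|=(|f_i|-d\kappa)_+,\qquad\text{and}\qquad
m_i=\clip\Bigl(\frac{f_i}{d\kappa}\Bigr)\quad\text{if }\kappa>0 .
\end{equation}
It remains to know how the pairs $(f_i,h_i)$ are distributed.

\begin{proposition}\label{impact}
Assume \eqref{regime}. Let $\E_\Sigma$ denote integration against the centered
Gaussian law on $\R^2$ with the random covariance
\begin{equation}\label{Sigma}
\Sigma=\frac dP\begin{pmatrix}\|A\|^2&\ovl{VA}\\[2pt]
\ovl{VA}&\|V\|^2\end{pmatrix}.
\end{equation}
For every Lipschitz function $\psi:\R^2\to\R$ we have, in probability,
\begin{equation}\label{gauss}
\frac1N\sum_{i=1}^N\psi(f_i,h_i)-\E_\Sigma\psi\to0,\qquad\qquad
\frac{\Gp}N+\rho\kappa\to0 .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{cavity}, and its idea is this. The rest of the
market sees a block of $k$ agents only through their total action $w$. Let $y$
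be a combination of their strategies which is uncorrelated with $w$. For large
$k$ the pair $(y^\mu,w^\mu)$ is nearly Gaussian, so $y$ is nearly independent
of $w$. The reaction of the market, however nonlinear, then has almost no
overlap with $y$. As this holds for all such $y$, the overlap of the reaction
with each strategy is proportional to the covariance of that strategy with $w$.
The constant of proportionality turns out to be $\kappa$.

\section{Gain and phase transition}\label{gain}

We now deduce Theorem~\ref{main}. It suffices to show that every subsequence
has a further subsequence along which the limits hold almost surely. We may
therefore assume that Eq.~\eqref{gauss} holds almost surely for $\psi(x)=|x|$
and for $\psi(x)=\cos(q\cdot x),\ \sin(q\cdot x)$ with $q\in\mathbb Q^2$. We
assume the same for the laws of large numbers $\|V\|^2/N\to c+\rho$ and
$N^{-1}\sum_i\bigl|\|\xi_i\|^2-d\bigr|\to0$. Fix a realization for which all
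these limits hold.

\subsection{The two possible limits}

Put $\tau=\sqrt{dH/P}$. The pair $(\tau,\kappa)$ is bounded, since
$H\le\|V\|^2$. Consider a subsequence along which it tends to
$(\tau_*,\kappa_*)$. The empirical distribution of $(f_i,h_i)$ then converges
weakly to the law of a centered Gaussian pair $(f,h)$ with
\[
\E f^2=\tau_*^2,\qquad \E fh=\frac{d\kappa_*(c+\rho)}\alpha,\qquad
\E h^2=\frac{d(c+\rho)}\alpha .
\]
Its first absolute moment converges too, and hence so does the average of any
continuous function of at most linear growth. Eqs.~\eqref{bal1} and
\eqref{threshold} give
\begin{equation}\label{lim1}
\frac{\alpha\tau_*^2}{d}=(c+\rho)\kappa_*-\E(|f|-d\kappa_*)_+ .
\end{equation}
It follows that $\tau_*=0$ if and only if $\kappa_*=0$.

Suppose that both are positive, and let $\zeta_*=d\kappa_*/\tau_*$. By
Eq.~\eqref{threshold}, $\max_i|m_i-\clip(f_i/(d\kappa_*))|\to0$. So
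Eq.~\eqref{bal2} and a Gaussian integration by parts give
\[
(c+\rho)(1-\kappa_*)=\E\Bigl[h\clip\Bigl(\frac f{d\kappa_*}\Bigr)\Bigr]
=\frac{\E fh}{d\kappa_*}\Pr(|f|<d\kappa_*)
=(c+\rho)\frac{p(\zeta_*)}\alpha .
\]
In Eq.~\eqref{lim1} we substitute $c+\rho=d(\theta-1)$ and
$\E(|f|-d\kappa_*)_+=d\kappa_*[T(\zeta_*)-1]$. The two identities become
\begin{equation}\label{two}
\alpha(1-\kappa_*)=p(\zeta_*),\qquad
\alpha\kappa_*=\zeta_*^2\,[\theta-T(\zeta_*)] .
\end{equation}
Their sum is Eq.~\eqref{zeta}, so $\zeta_*=\zeta$. Since $\kappa_*>0$ we have
$\alpha>p(\zeta)$, which by Eq.~\eqref{phase} means $\alpha>\alpha_c$. Moreover
\begin{equation}\label{sol}
\kappa_*=1-\frac{p(\zeta)}\alpha=\frac1{1+\chi},\qquad
\tau_*=\tau_\rho:=\frac d\zeta\Bigl(1-\frac{p(\zeta)}\alpha\Bigr).
\end{equation}

\subsection{The symmetric phase}

For $\alpha\le\alpha_c$ the only possible limit point is $(0,0)$. Thus
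$H/N\to0$, and $\Gp/N\to0$ by Eq.~\eqref{gauss}. This is part (b).

\subsection{The asymmetric phase}

For $\alpha>\alpha_c$ we must exclude $(0,0)$. This is immediate when
$c+\rho>d/\alpha$. Indeed Eq.~\eqref{bal2} and $|m_i|\le1$ give, at every limit
point,
\[
(c+\rho)(1-\kappa_*)\le\E|h|\le\sqrt{d(c+\rho)/\alpha}<c+\rho .
\]

In general, choose $\delta>0$ with $\sqrt{d\delta/\alpha}<\tau_\rho$, and an
integer $L$ with $c+\rho+L\delta>d/\alpha$. Add $\lfloor\delta N\rfloor$ new
producers to the market, $L$ times in succession. The total action $B'$ of each
new group satisfies $\|B'\|^2/N\to\delta$ in probability. We take the
subsequences above so that they serve for these $L$ limits and for all $L+1$
markets at once.

Since $\zeta$ decreases with $\rho$, the value $\tau_\rho$ increases with
$\rho$. In each market the limit of $\tau$ is therefore either $0$ or at least
$\tau_\rho$. A new group translates all the vectors $A(m)$ by $B'$, so it
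changes $\sqrt H$ by at most $\|B'\|$. Consecutive limits thus differ by at
most $\sqrt{d\delta/\alpha}<\tau_\rho$. The last limit is positive, and hence
all of them are.

We conclude that $(\tau,\kappa)$ converges to the point \eqref{sol}. Then
\[
\frac HN\to\frac{\alpha d}{\zeta^2}\,\kappa_*^2=\frac{c+\rho+dQ}{(1+\chi)^2},
\]
because $\alpha=\zeta^2(\theta-1+Q)$. Eq.~\eqref{threshold} gives the limit law
of the $m_i$. It also gives the frozen fraction, since $f$ has a density. The
limit of $\Gp/N$ comes from Eq.~\eqref{gauss}, and the last two limits from
Eq.~\eqref{sigma}. This proves part (a). \qed

\section{Conclusions}

The saddle point equation of ref.~\cite{CMZ} is the sum of two balance
equations, Eqs.~\eqref{two}. One says how much of the bias the speculators
remove, and the other says how the remaining predictability is shared among the
agents. All that is needed about the reaction of the market is that it is
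Lipschitz. For this reason the constraint $|m_i|\le1$, the degeneracy of $H$
and the discreteness of the strategies require no separate treatment.

The argument gives no rate of convergence. Like the replica calculation, it does
not determine the volatility in the symmetric phase, and it does not derive
from the dynamics the independence assumed in Eq.~\eqref{sigma}. We have not
treated the variants of the model discussed in ref.~\cite{CMZ}, such as
correlated producers, sign payoffs or privileged agents.

\appendix

\section{Cavity method for the MG}\label{cavity}

This appendix proves Proposition~\ref{impact}.

\subsection{Preliminaries}

\emph{Removing agents.} Remove some agents, and let $K$ be the compact convex
set of mean outcomes available to the others. Let $R(w)$ be the shortest vector
of $K+w$. For any $w,w'$, the vector $R(w')-w'+w$ lies in $K+w$, so by
convexity
\[
\ovl{R(w)\,[R(w')-w'+w-R(w)]}\ge0 .
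\]
Adding the same inequality with $w$ and $w'$ exchanged, and using the
Cauchy--Schwarz inequality, we get
\begin{equation}\label{lip}
\|R(w)-R(w')\|\le\|w-w'\| .
\end{equation}
The reduced market has outcome $A_0=R(0)$, and we call its bias $V_0$. The full
market has outcome $A=R(w)$, where $w$ is the total action of the removed
agents in the ground state $m$. Each agent contributes at most $1$ to
$|w^\mu|$. Thus $\|A-A_0\|$, like $\|V-V_0\|$, is at most the number of agents
removed.

\emph{Moments.} If $x$ has independent centered entries of equal variance and
is independent of $y$, then
\begin{equation}\label{var}
\E\,(\ovl{xy})^2=\E(x^1)^2\;\E\|y\|^2/P .
\end{equation}
Let $x$ be one of the vectors $\xi_i,\omega_i,b_j$, and remove its owner. Since
$\E\|A_0\|^2\le\E\|V_0\|^2\le CP$, we obtain
\begin{equation}\label{second}
\E\,(\ovl{xA})^2\le C,\qquad \E\,(\ovl{xV})^2\le C .
\end{equation}

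We also need to know that no single history dominates. Fix $\mu$, and let
$\hat m$ minimize $\sum_{\mu'\ne\mu}A^{\mu'}(\cdot)^2$, the choice being made
without looking at history $\mu$. Then $|A^\mu|\le|A^\mu(\hat m)|$, for
otherwise $H(\hat m)<H$. Given $\hat m$, the number $A^\mu(\hat m)$ is a sum of
$N+\Np$ independent centered terms bounded by $1$. So is $V^\mu$. The fourth
moments of $A^\mu$ and $V^\mu$ are therefore at most $3(N+\Np)^2$, and Markov's
inequality with a union bound gives
\begin{equation}\label{spike}
\max_\mu\,(|A^\mu|+|V^\mu|)/P\to0\quad\text{in probability.}
\end{equation}

\emph{Central limit theorem.} We use it in the following form. Let $X$ be a sum
of independent centered random vectors in $\R^2$, each of length at most
$\delta$, with $\E|X|^2\le M$. Then $X$ can be coupled with a centered Gaussian
vector $\tilde X$ of the same covariance so that
\begin{equation}\label{clt}
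\E|X-\tilde X|^2\le\varepsilon_M(\delta),\qquad
\text{where }\varepsilon_M(\delta)\to0\text{ as }\delta\to0 .
\end{equation}
To see this, take any sequence of such sums with $\delta\to0$, and pass to a
subsequence along which the covariances converge. By Lindeberg's theorem, $X$
and $\tilde X$ have the same weak limit, possibly degenerate, and their second
moments converge to those of the limit. This is equivalent to convergence in
the quadratic Wasserstein distance \cite[Theorem~6.9]{Villani}.

\subsection{Block calculation}

Choose a set $J$ of $k$ speculators and a set $J'$ of $\lfloor\rho k\rfloor$
producers, uniformly and independently of the strategies. From now on $R$,
$A_0$ and $V_0$ refer to the market without this block. They are independent of
the strategies in the block. We let $N\to\infty$ first and $k\to\infty$
afterwards, and we write $X\approx Y$ if
\[
\lim_{k\to\infty}\limsup_{N\to\infty}\Pr(|X-Y|>\epsilon)=0
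\quad\text{for all }\epsilon>0 .
\]
When $X$ and $Y$ do not depend on $k$, this means that $X-Y\to0$ in
probability.

The mean of a uniform sample of size $k$ from the numbers $a_1,\dots,a_N$ has
variance at most $(kN)^{-1}\sum_ia_i^2$. Apply this conditionally on the
strategies, to speculators and to producers. By Eq.~\eqref{second} and
$|f_i|\le|u_i|+1$,
\begin{equation}\label{sample}
\begin{gathered}
\frac1k\sum_{j\in J}\ovl{\omega_jA}\approx\frac1N\sum_i\ovl{\omega_iA},\qquad
\frac1k\sum_{j\in J'}\ovl{b_jA}\approx\frac{\ovl{BA}}N,\\
\frac1k\sum_{j\in J}\psi(f_j,h_j)\approx\frac1N\sum_i\psi(f_i,h_i).
\end{gathered}
\end{equation}
(If $\rho=0$, the second relation follows directly from Eq.~\eqref{second}.)

\emph{Step 1: the central limit theorem across the block.} Let $\mathcal X$ be
the list of the vectors $\xi_j,\omega_j$ for $j\in J$ and $b_j$ for $j\in J'$.
For a deterministic $s\in[-1,1]^J$ put
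\[
v=\sum_{j\in J}\omega_j+\sum_{j\in J'}b_j,\qquad
w=v+\sum_{j\in J}s_j\xi_j,\qquad D(w)=R(w)-R(0).
\]
The covariance $\gamma_x=\E\,x^\mu w^\mu$ equals $ds_j$, $c$ and $1$ for
$x=\xi_j$, $\omega_j$ and $b_j$ respectively. Also
$\E\,v^\mu w^\mu=\nu:=ck+\lfloor\rho k\rfloor$, and $\nu/k\to c+\rho>0$. For a
deterministic $t\in[-1,1]^{\mathcal X}$ put
\[
y=\sum_{x\in\mathcal X}t_x\,x-\beta v,\qquad
\beta=\frac1\nu\sum_{x\in\mathcal X}t_x\gamma_x .
\]
Then $\E\,y^\mu w^\mu=0$, and $|\beta|\le C$ for large $k$.

The pair $(y^\mu,w^\mu)/\sqrt k$ is a sum of independent centered terms of
length at most $C/\sqrt k$, one for each agent of the block. By
Eq.~\eqref{clt} it can be coupled with a Gaussian pair
$(\tilde y^\mu,\tilde w^\mu)/\sqrt k$ of the same covariance, with mean square
error at most $\epsilon_k^2$. Here $\epsilon_k\to0$, and $\epsilon_k$ does not
depend on $s$, $t$ or $N$. We make these couplings independently for different
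$\mu$ and independently of $R$. The two Gaussian coordinates are uncorrelated,
so $\tilde y$ is independent of $D(\tilde w)$. By Eq.~\eqref{lip},
\[
|\ovl{yD(w)}|\le|\ovl{\tilde yD(\tilde w)}|
+\|y-\tilde y\|\,\|w\|+\|\tilde y\|\,\|w-\tilde w\| .
\]
The first term has second moment at most $Ck^2/P$, by Eq.~\eqref{var}. Each of
the four squared norms is an average of $P$ independent variables with a fixed
law. The law of large numbers gives
\begin{equation}\label{orth}
|\ovl{yD(w)}|\le C\epsilon_kk+o(1),
\end{equation}
where $o(1)$ tends to zero in probability as $N\to\infty$ at fixed $k$.

All entries are bounded, so Eq.~\eqref{lip} shows that $\ovl{yD(w)}$ is
Lipschitz in $(s,t)$, with a deterministic constant independent of $N$. The
pair $(s,t)$ ranges over a cube of fixed dimension. Applying Eq.~\eqref{orth}
on finite nets of arbitrarily small mesh, we see that it also holds for the
supremum over $(s,t)$. We may therefore take $s_j=m_j$, for which $D(w)=A-A_0$.
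Then
\[
\ovl{yD(w)}=\sum_{x\in\mathcal X}t_x
\bigl[\,\ovl{x(A-A_0)}-\gamma_x\hat\kappa\,\bigr],\qquad
\hat\kappa=\frac{\ovl{v(A-A_0)}}\nu ,
\]
and maximizing over $t$ yields
\begin{equation}\label{reaction}
\frac1k\sum_{x\in\mathcal X}
\bigl|\,\ovl{xA}-\ovl{xA_0}-\gamma_x\hat\kappa\,\bigr|\approx0 .
\end{equation}

\emph{Step 2: the impact coefficient.} By Eq.~\eqref{var}, both $\ovl{vA_0}/k$
and $k^{-1}\sum_{j\in J'}\ovl{b_jA_0}$ have second moment at most $C/k$. By
Eq.~\eqref{sample}, $\ovl{vA}/k\approx\ovl{VA}/N\approx(c+\rho)\kappa$. Hence
$\hat\kappa\approx\kappa$, and we may replace $\hat\kappa$ by $\kappa$ in
Eq.~\eqref{reaction}. The terms $x=b_j$ of that equation, together with
Eq.~\eqref{sample}, now give $\ovl{BA}/N\approx\rho\kappa$. This is the second
claim of Proposition~\ref{impact}.

\emph{Step 3: the central limit theorem across the histories.} For $j\in J$ let
\[
Y_j=-\bigl(\ovl{\xi_jA_0},\,\ovl{\xi_jV_0}\bigr).
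\]
We claim that $k^{-1}\sum_{j\in J}|(f_j,h_j)-Y_j|\approx0$. For the first
coordinate, this is the contribution of the terms $x=\xi_j$ to
Eq.~\eqref{reaction}. For the second, $h_j+\ovl{\xi_jV_0}=-\ovl{\xi_jv}$ tends
to zero at fixed $k$ by the law of large numbers, since
$\E\,\xi_j^\mu v^\mu=0$.

Given the market outside the block, the $Y_j$ are independent and identically
distributed. Their covariance $\Sigma_0$ is given by Eq.~\eqref{Sigma} with
$A_0,V_0$ in place of $A,V$, and $\E\operatorname{tr}\Sigma_0\le C$. Hence
$k^{-1}\sum_j\psi(Y_j)$ differs from its conditional mean by at most $C/k$ in
mean square.

Under the same conditioning, $Y_j$ is the sum over $\mu$ of the independent
centered terms $-\xi_j^\mu(A_0^\mu,V_0^\mu)/P$. These are uniformly small, by
Eq.~\eqref{spike} applied to the reduced market. By Eq.~\eqref{clt}, the
conditional mean of $\psi(Y_j)$ is $\E_{\Sigma_0}\psi+o(1)$.

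Finally, $\|A-A_0\|$ and $\|V-V_0\|$ are at most $Ck$, while
$\|A\|^2/P\le\|V\|^2/P$ is bounded in probability. So $\Sigma$ is bounded and
$\Sigma-\Sigma_0\to0$, in probability. Since $\E_\Sigma\psi$ is continuous in
$\Sigma$,
\[
\frac1N\sum_i\psi(f_i,h_i)\approx\frac1k\sum_{j\in J}\psi(f_j,h_j)
\approx\frac1k\sum_{j\in J}\psi(Y_j)\approx\E_{\Sigma_0}\psi
\approx\E_\Sigma\psi .
\]
The two ends do not depend on $k$, which proves Proposition~\ref{impact}. \qed

\section{Learning and ground states}\label{learning}

Ref.~\cite{CMZ} takes from earlier work \cite{CMZe} the principle that learning
minimizes $H$. For random histories it has a short proof. The learning rule is
a noisy form of fictitious play \cite{MS}, and the usual analysis of the
Frank--Wolfe algorithm \cite{FW} applies.

Fix $N$, $P$ and the strategies. At time $t=0,1,\dots$ speculator $i$ plays
$s_i(t)=\sign\Delta_i(t)$, with ties broken in any way. A uniform history
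$\mu(t)$ and the actions of the noise traders are then drawn, independently of
each other and of the past. The outcome and the new scores are
\[
\mathcal A(t)=A^{\mu(t)}(s(t))+A_{\rm noise}(t),\qquad
\Delta_i(t+1)=\Delta_i(t)-\mathcal A(t)\,\xi_i^{\mu(t)} .
\]

\begin{proposition}
For this dynamics and any initial scores, almost surely, every limit point of
$m(t)=t^{-1}\sum_{t'<t}s(t')$ is a ground state. The time average of the
outcome on history $\mu$ tends to $A^\mu$, and the time average of the
producers' gain tends to $\Gp$.
\end{proposition}

\begin{proof}
The increment of $\Delta$ is bounded and has conditional mean
$-\frac12\nabla H(s(t))$. Since $\nabla H$ is affine, the strong law for
bounded martingale differences gives
$\Delta(t)/t=-\frac12\nabla H(m(t))+o(1)$. Let $m^*$ be a ground state and
$e_t=H(m(t))-H(m^*)\ge0$. The vector $s(t)$ maximizes $\Delta(t)\cdot s$ over
the cube. Together with convexity, this gives
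\[
\nabla H(m(t))\cdot[s(t)-m(t)]\le\nabla H(m(t))\cdot[m^*-m(t)]+o(1)
\le-e_t+o(1).
\]
Now $m(t+1)=m(t)+[s(t)-m(t)]/(t+1)$. Expanding the quadratic function $H$, we
get $(t+1)e_{t+1}\le te_t+o(1)$. Hence $e_t\to0$ and $A(m(t))\to A$. The same
strong law gives
\[
\frac Pt\sum_{t'<t}\mathcal A(t')\,\delta_{\mu(t'),\mu}=A^\mu(m(t))+o(1)
\to A^\mu .
\]
Multiplying by $-B^\mu/P$ and summing over $\mu$ gives the last claim.
\end{proof}

\section{Exact symmetry below the critical line}\label{symmetric}

\begin{proposition}
Assume \eqref{regime} and $\alpha<\alpha_c$. Then $H=0$ with probability
tending to one.
\end{proposition}

We use Theorem~1.1 of ref.~\cite{RV}. Consider an $n\times P$ matrix, $n\ge P$,
whose entries are independent copies of a centered subgaussian variable of
variance one. For every $\epsilon>0$, the probability that its least singular
value is at most $\epsilon(\sqrt n-\sqrt{P-1})$ does not exceed
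$(C\epsilon)^{n-P+1}+e^{-n/C}$, where $C$ depends only on the law of the
entries.

\begin{proof}
Divide the speculators into $L$ groups of size $N/L+O(1)$. Imposing $m_i=+1$ on
one group, or $m_i=-1$, turns its members into producers. Since $\alpha_c$ is
continuous in $\rho$, for a large fixed $L$ these $2L$ markets are still in the
symmetric phase. Let $\hat m$ be the mean of their $2L$ ground states, seen as
points of $[-1,1]^N$. Then $|\hat m_i|\le1-1/L$ for all $i$. By
Theorem~\ref{main}(b) and the triangle inequality, $\|A(\hat m)\|=o(\sqrt N)$
in probability. Consequently
\begin{equation}\label{upper}
\frac1L\sum_i|u_i|\le H+\sum_i(m_i-\hat m_i)u_i=\ovl{A\,A(\hat m)}
\le o(\sqrt N)\,\|A\| .
\end{equation}

Next, note that $\alpha<\alpha_c<1$. Take $n=\lceil(1-\delta)N\rceil$ with
$0<\delta<(1-\alpha)/2$. For a set $I$ of $n$ speculators, apply the quoted
theorem to the matrix $(\xi_i^\mu/\sqrt d)_{i\in I,\,\mu\le P}$, with
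$C\epsilon=1/2$. The failure probability is exponentially small in $N$, at a
rate independent of $\delta$. For small $\delta$ we can thus take a union bound
over the $\binom Nn$ sets $I$. So there is $a>0$ such that, with probability
tending to one, $\sum_{i\in I}u_i^2\ge a^2\|A\|^2$ for all of them.

Choosing for $I$ the indices of the $n$ smallest $|u_i|$, we find that at least
$N-n+1\ge\delta N$ indices satisfy $|u_i|\ge a\|A\|/\sqrt N$. Hence
$\sum_i|u_i|\ge a\delta\sqrt N\,\|A\|$. For large $N$ this is compatible with
Eq.~\eqref{upper} only if $A=0$.
\end{proof}

\end{document}
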